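\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\MV}{\mathrm{MV}}
\newcommand{\hMV}{\widehat{\mathrm{MV}}}
\newcommand{\tMV}{\widetilde{\mathrm{MV}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{A Short Proof of the Regret Bound for Risk-averse\\ Contextual Bandits with Linear Payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the high probability regret bound of Lin, Wang and Zhou for Thompson sampling in the disjoint linear contextual bandit under the mean-variance criterion. The algorithm and its tuning are unchanged. We treat the sampled mean-variance of an arm as a single Gaussian score, and reduce the analysis of exploration to two pathwise inequalities and a sequence of coin tosses. For $T$ rounds, $K$ arms, dimension $d$, risk tolerance $\rho$ and $L=\ln(4K/\delta)$, the regret is $O\big((1+\rho)dL\sqrt{KT^{1+\epsilon}(L+\ln T)(\ln T)/\epsilon}\big)$ with probability at least $1-\delta$. This implies the original bound for all $0<\epsilon<\frac12$ and $0<\delta<1$. The squared noise need not be sub-Gaussian, so Gaussian rewards are also covered.
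\end{abstract}

\noindent\textbf{Keywords:} contextual bandit, mean-variance, Thompson sampling, regret analysis

\section{Introduction}\label{sec:intro}

In a contextual multi-armed bandit (MAB) problem, a decision maker repeatedly sees side information about $K$ arms, selects one, and learns the reward of that arm only. When the arms are investments or treatments, the spread of the reward matters along with its mean. The mean-variance criterion of \citet{markowitz} accounts for this by subtracting a multiple of the variance from the mean.

Thompson sampling (TS, see \citealp{thompson}) draws a plausible model for each arm and acts as if the draws were correct. \citet{lin} adapt TS to the mean-variance criterion with linear payoffs. Their main theorem states that their algorithm MVTS-DN has regret
\begin{equation}\label{eq:original}
O\left(\Big(1+\rho+\frac1\rho\Big)\,d\,\ln T\,\ln\frac K\delta\,\sqrt{dKT^{1+2\epsilon}\,\ln\frac K\delta\cdot\frac1\epsilon}\right)
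\end{equation}
with probability at least $1-\delta$. The purpose of this paper is to prove that theorem more simply.

The difficulty in such a result is that the regret depends on the uncertainty about the optimal arm, while only the uncertainty about the played arm shrinks. However, the uncertainty about the optimal arm matters only in rounds where every other arm draws a score below the true optimal value. In such a round, one favorable draw for the optimal arm is enough for it to be played. That draw is an independent coin toss, so a fixed fraction of this uncertainty can be charged to played arms.

\subsection{Literature Review}

\citet{lin} follow the analysis of linear TS by \citet{ag-linear}. They separate saturated from unsaturated arms and keep separate confidence widths for the mean and the variance. Their proof uses the self-normalized bound of \citet{abbasi} and eight further lemmas. We know of no other proof of their theorem.

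The risk-neutral analysis has been shortened several times. \citet{abeille} replace saturation by convexity and conditioning on an optimistic sample. \citet{kveton} and \citet{vaswani} give general bounds for randomized algorithms in terms of concentration and anti-concentration. The most concise general argument we know is that of \citet{lee}. It takes a lower bound on the conditional probability that a sample is both optimistic and well concentrated, turns it into a per-round bound by Markov's inequality, and then passes from expected to realized widths. \citet{perneczky} use the Gaussian Poincar\'e and Cantelli inequalities, followed by two martingale bounds. \citet{kitamura} obtain a simple analysis by changing the algorithm. These results do not treat an estimated variance, so each would have to be adapted and supplemented to give \eqref{eq:original}.

The idea closest to ours is in Lemma~1 of \citet{ag-further} for context-free bandits: given that all other samples lie below a threshold, the optimal arm is played whenever its own independent sample exceeds it. This independence is also used by \citet{lin} in their treatment of saturated arms, and by \citet{han}. We put the threshold at the true optimal value and use the observation along the sample path. It then does the work of the entire exploration analysis.

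Our other tools are standard, and we include their proofs. They are the method of mixtures and the elliptical potential argument \citep{abbasi}, the sub-exponential behavior of a squared sub-Gaussian variable \citep{vershynin}, a union bound over a geometric grid \citep[see][]{howard}, and the multiplicative Chernoff argument.

\subsection{Contributions and Outlines}

\begin{itemize}
\item We analyze exploration in two lemmas of a few lines each, Lemmas~\ref{lem:path} and~\ref{lem:coin}. They use no classification of arms, no convexity, and no bound on conditional expected regret. The confidence event never enters a conditional probability or a martingale.
\item We control the variance estimate through one least squares identity, and merge it with the mean estimate into one confidence width.
\item The resulting bound improves \eqref{eq:original} by a factor $\sqrt{dT^{\epsilon}}$, has no term $1/\rho$, and holds under weaker assumptions.
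\end{itemize}

Sections~\ref{sec:setting} and~\ref{sec:ts} recall the model and the algorithm. Section~\ref{sec:analysis} states and proves the theorem, and Section~\ref{sec:conclusion} discusses the scope of the argument.

\section{Problem Setting}\label{sec:setting}

There are $K\ge2$ arms and $T\ge2$ rounds. Arm $i$ has its own unknown parameters $\mu_i\in\mathbb R^d$ and $\sigma_i^2$. Round $t$ begins with contexts $x_1(t),\dots,x_K(t)\in\mathbb R^d$, which an adversary may choose with knowledge of the past. Pulling arm $i$ yields
\[
r_i(t)=x_i(t)^\top\mu_i+\eta_i(t).
\]
Given everything that precedes this reward, including the choice of arm, the noise $\eta_i(t)$ has mean zero and variance $\sigma_i^2$.

\begin{definition}
For a risk tolerance $\rho>0$, let $\MV_i(t):=x_i(t)^\top\mu_i-\rho\sigma_i^2$, and let $a^*(t)$ be the smallest index that maximizes it. If $a(t)$ is the arm played in round $t$, the regret of that round and the total regret are
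\[
\Delta_t:=\MV_{a^*(t)}(t)-\MV_{a(t)}(t),\qquad \mathcal R(T):=\sum_{t=1}^T\Delta_t .
\]
\end{definition}

We write $\|z\|$ for the Euclidean norm and $\|z\|_A=\sqrt{z^\top Az}$. The $\sigma$-algebra $\mathcal F_{t-1}$ records all contexts, samples, actions and rewards before round $t$, together with the contexts of round $t$.

\section{Thompson Sampling}\label{sec:ts}

The algorithm starts by pulling the arms once each, in order, in a round $0$. Let $T_i(t)$ be the set of rounds before $t$ in which arm $i$ was pulled, and let $n_i(t)=|T_i(t)|$. Thus $1\le n_i(t)\le t$ for $t\ge1$. Put
\begin{gather*}
A_i(t)=\mathbf I_d+\sum_{\tau\in T_i(t)}x_i(\tau)x_i(\tau)^\top,\qquad
b_i(t)=\sum_{\tau\in T_i(t)}x_i(\tau)r_i(\tau),\\
\hat\mu_i(t)=A_i(t)^{-1}b_i(t),\qquad
\hat\sigma_i^2(t)=\frac1{n_i(t)}\Big(\sum_{\tau\in T_i(t)}r_i(\tau)^2-b_i(t)^\top A_i(t)^{-1}b_i(t)\Big).
\end{gather*}
Here $\hat\sigma_i^2(t)$ is the closed form of the ratio $D_i(t)/C_i(t)$ of Gamma posterior parameters in \citet{lin}; see also Remark~\ref{rem:init}. For $0<\epsilon<\frac12$ and $0<\delta<1$, their tuning is
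\[
L=\ln\frac{4K}{\delta},\qquad v=R\sqrt{\frac{4dL}{\epsilon}},\qquad u=\frac{8R^2dL}{\sqrt\epsilon},
\]
where $R$ is the constant in Assumption~\ref{ass} below. Note that $L>2$.

\begin{algo}[MVTS-DN, \citealp{lin}]
In each round $t=1,\dots,T$, after seeing the contexts:
\begin{enumerate}
\item For every arm $i$, draw $\widetilde\mu_i(t)\sim\mathcal N\big(\hat\mu_i(t),v^2A_i(t)^{-1}\big)$ and $\widetilde\sigma_i^2(t)\sim\mathcal N\big(\hat\sigma_i^2(t),u^2/n_i(t)\big)$. All these draws are independent given $\mathcal F_{t-1}$.
\item Play any arm $a(t)$ with the highest score $\tMV_i(t):=x_i(t)^\top\widetilde\mu_i(t)-\rho\widetilde\sigma_i^2(t)$, and add its reward to the data.
\end{enumerate}
\end{algo}

\section{Regret Analysis}\label{sec:analysis}

We need only part of the assumptions of \citet{lin}.

\begin{assumption}\label{ass}~
\begin{itemize}
\item[(i)] There is $R>0$ such that at every pull, conditionally on everything that precedes the reward, $\E\,e^{\lambda\eta_i(t)}\le e^{\lambda^2R^2/2}$ for all $\lambda\in\mathbb R$.
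\item[(ii)] $\|x_i(t)\|\le1$ and $\|\mu_i\|\le1$ for all $i$ and $t$.
\end{itemize}
\end{assumption}

Expanding (i) at $\lambda=0$ gives $\sigma_i^2\le R^2$, and therefore $\Delta_t\le2+\rho R^2$. As in \eqref{eq:original}, we regard $R$ as a constant. The notation $f\lesssim g$ means $f\le cg$ for some $c$ that depends only on $R$.

\begin{theorem}\label{thm}
Under Assumption~\ref{ass}, for all $0<\epsilon<\frac12$ and $0<\delta<1$, the regret of MVTS-DN satisfies
\begin{equation}\label{eq:main}
\mathcal R(T)\lesssim(1+\rho)\,dL\sqrt{\frac{KT^{1+\epsilon}(L+\ln T)\ln T}{\epsilon}}
\end{equation}
with probability at least $1-\delta$. In particular, it satisfies \eqref{eq:original} with that probability.
\end{theorem}

\begin{remark}
\citet{lin} also assume that $\eta_i(t)^2-\sigma_i^2$ is $R$-sub-Gaussian, which excludes Gaussian rewards, and that the means and the variances of any two arms differ by at most one. Their proof further takes $R\ge1$. None of these conditions is used here.
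\end{remark}

Let $\hMV_i(t)=x_i(t)^\top\hat\mu_i(t)-\rho\hat\sigma_i^2(t)$ and $s_i(t)=\|x_i(t)\|_{A_i(t)^{-1}}\le1$. A sum of independent Gaussian variables is Gaussian, so
\begin{equation}\label{eq:score}
\tMV_i(t)=\hMV_i(t)+w_i(t)Z_i(t),\qquad w_i(t):=\sqrt{v^2s_i(t)^2+\frac{\rho^2u^2}{n_i(t)}},
\end{equation}
where $Z_1(t),\dots,Z_K(t)$ are independent standard normal variables given $\mathcal F_{t-1}$. We call $w_i(t)$ the width of arm $i$.

\begin{definition}
With the constant $c_0$ supplied by Lemma~\ref{lem:conf}, set
\[
\beta=\sqrt{\tfrac\epsilon2\ln T+c_0},\qquad
\gamma=\beta+\sqrt{2\ln\tfrac{8KT}{\delta}},\qquad
p=\PP\big(\mathcal N(0,1)\ge\beta\big),\qquad
\bar w=\sqrt{dv^2+\rho^2u^2}.
\]
\end{definition}

All widths lie in $(0,\bar w]$. The proof turns on the following two variables.

\begin{definition}
The weight and the coin of round $t$ are
\[
W_t:=w_{a^*(t)}(t)\,\mathbf 1\Big\{\max_{j\ne a^*(t)}\tMV_j(t)<\MV_{a^*(t)}(t)\Big\},\qquad
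B_t:=\mathbf 1\big\{Z_{a^*(t)}(t)\ge\beta\big\}.
\]
\end{definition}

\subsection{Proof Outline}

Lemma~\ref{lem:conf} places every estimate within $\beta$ widths of the truth. Lemma~\ref{lem:path} bounds the regret of a round in terms of the played width and $W_t$, and bounds $B_tW_t$ by the played width. Given the past, $W_t$ depends only on the draws of the other arms and $B_t$ only on the draw of the optimal arm. Hence $\sum_tB_tW_t$ is not much smaller than $p\sum_tW_t$, which is Lemma~\ref{lem:coin}. The regret is then at most about $\gamma/p$ times the sum of the played widths, and Lemma~\ref{lem:width} bounds that sum.

\subsection{Formal Proof of Theorem~\ref{thm}}

We use Ville's inequality \citep{ville}: a nonnegative supermartingale that starts at $1$ stays below $e^y$ at all times with probability at least $1-e^{-y}$. Recall that $e^{-L}=\delta/(4K)$.

\begin{lemma}\label{lem:conf}
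There is $c_0>0$, depending only on $R$, such that with probability at least $1-\delta/2$,
\begin{equation}\label{eq:conf}
|\hMV_i(t)-\MV_i(t)|\le\beta w_i(t)\qquad\text{for all $i$ and all $1\le t\le T$.}
\end{equation}
\end{lemma}

\begin{proof}
Fix an arm and drop $i$ and $t$ from the notation. Let $\xi=\sum x\eta$ and $\zeta=\sum(\eta^2-\sigma^2)$, where the sums run over the $n$ pulls of this arm so far. The supermartingales below start at $1$ before round $0$ and change only when this arm is pulled.

\emph{The mean.} For each $z\in\mathbb R^d$, Assumption~\ref{ass}(i) makes $\exp\big(z^\top\xi/R-z^\top(A-\mathbf I_d)z/2\big)$ a supermartingale. So is its average over $z\sim\mathcal N(0,\mathbf I_d)$, which equals $(\det A)^{-1/2}\exp\big(\|\xi\|_{A^{-1}}^2/(2R^2)\big)$. Moreover $\det A\le(1+n)^d$ and $\hat\mu-\mu=A^{-1}(\xi-\mu)$. By Ville's inequality, outside an event of probability $e^{-L}$, we have at all times
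\begin{equation}\label{eq:mean}
\|\hat\mu-\mu\|_A^2\le2+2\|\xi\|_{A^{-1}}^2\le2+2R^2\big(2L+d\ln(1+n)\big).
\end{equation}

\emph{The variance.} Consider one pull, condition on all that precedes its reward, and let $Y=\eta^2/(4R^2)$. With an independent $G\sim\mathcal N(0,1)$, we have $\E e^Y=\E e^{G\eta/(\sqrt2R)}\le\E e^{G^2/4}=\sqrt2$. For $|\lambda|\le1$ the exponential series then gives
\[
\E e^{\lambda Y}\le1+\lambda\E Y+\lambda^2\,\E(e^Y-1)\le e^{\lambda\E Y+\lambda^2}.
\]
Hence $\exp\big(\lambda\zeta/(4R^2)-\lambda^2n\big)$ is a supermartingale. Apply Ville's inequality with $y=L+\ln N$ to each $\lambda=\pm2^{-k}$, for integers $0\le k\le\log_2T$. There are at most $N:=2+2\log_2T$ such values. For each $1\le n\le T$, one of them has the sign of $\zeta$ and satisfies $1\le|\lambda|\sqrt n\le2$. So outside an event of probability $e^{-L}$, we have for all $1\le t\le T$
\begin{equation}\label{eq:zeta}
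|\zeta|\le4R^2\sqrt n\,(2+L+\ln N).
\end{equation}
Completing the square gives $\|z\|^2+\sum(r-x^\top z)^2=n\hat\sigma^2+\|z-\hat\mu\|_A^2$ for every $z$. Take $z=\mu$, and use \eqref{eq:mean}, \eqref{eq:zeta} and $\ln(1+n)\le\sqrt n$:
\begin{equation}\label{eq:var}
n\,|\hat\sigma^2-\sigma^2|=\Big|\zeta+\|\mu\|^2-\|\hat\mu-\mu\|_A^2\Big|\lesssim dL\sqrt n\,\ln N .
\end{equation}

\emph{The score.} We have $|\hMV-\MV|\le s\|\hat\mu-\mu\|_A+\rho|\hat\sigma^2-\sigma^2|$. Apply the Cauchy--Schwarz inequality, and then insert \eqref{eq:mean}, \eqref{eq:var}, $1+n\le2T$ and the values of $v$ and $u$:
\[
\frac{(\hMV-\MV)^2}{w^2}\le\frac{\|\hat\mu-\mu\|_A^2}{v^2}+\frac{n(\hat\sigma^2-\sigma^2)^2}{u^2}\le\epsilon\Big(\frac{\ln T}{2L}+c\ln^2N\Big),
\]
where $c$ depends only on $R$. Since $\ln^2N=o(\ln T)$, we can choose $c_0>0$ with $c\ln^2N\le\frac14\ln T+c_0$ for all $T\ge2$. As $L>2$ and $\epsilon<1$, the right side is then at most $\beta^2$. The exceptional events of all arms have total probability at most $2Ke^{-L}=\delta/2$.
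\end{proof}

The next two lemmas are the whole analysis of exploration. The first is deterministic.

\begin{lemma}\label{lem:path}
Suppose that \eqref{eq:conf} holds and that $|Z_i(t)|\le\gamma-\beta$ for all $i$ and all $1\le t\le T$. Then in every round
\[
\Delta_t\le\gamma\big(w_{a(t)}(t)+W_t\big)\qquad\text{and}\qquad B_tW_t\le w_{a(t)}(t).
\]
\end{lemma}

\begin{proof}
Drop $t$. By \eqref{eq:score}, $|\tMV_i-\MV_i|\le\gamma w_i$ for all $i$. Some arm scores at least $\MV_{a^*}-\gamma W$: arm $a^*$ does if $W=w_{a^*}$, and another arm does if $W=0$. Since $a$ has the highest score,
\[
\MV_{a^*}-\gamma W\le\tMV_a\le\MV_a+\gamma w_a ,
\]
which is the first claim. If $BW>0$, then
\[
\tMV_{a^*}\ge\hMV_{a^*}+\beta w_{a^*}\ge\MV_{a^*}>\max_{j\ne a^*}\tMV_j ,
\]
so $a=a^*$ and $BW=w_a$.
\end{proof}

The second holds whether or not the estimates are accurate.

\begin{lemma}\label{lem:coin}
With probability at least $1-\delta/4$,
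\[
\frac p2\sum_{t=1}^TW_t\le\sum_{t=1}^TB_tW_t+\bar wL .
\]
\end{lemma}

\begin{proof}
Condition on $\mathcal F_{t-1}$, which determines $a^*(t)$, and on $Z_j(t)$ for all $j\ne a^*(t)$. This fixes $y=W_t/\bar w\in[0,1]$, while $B_t$ still equals $1$ with probability $p$. The conditional expectation of $e^{-yB_t}$ is therefore $1-p(1-e^{-y})\le e^{-py/2}$. Thus $\exp\big(\sum_{\tau\le t}(p/2-B_\tau)W_\tau/\bar w\big)$ is a supermartingale, and it stays below $e^L$ with probability at least $1-\delta/4$.
\end{proof}

It remains to add up the played widths.

\begin{lemma}\label{lem:width}
On every sample path, $S:=\sum_{t=1}^Tw_{a(t)}(t)\le\bar w\sqrt{2KT\ln(T+2)}$.
\end{lemma}

\begin{proof}
A pull of arm $i$ in round $t\ge1$ multiplies $\det A_i$ by $1+s_i(t)^2$ and $n_i$ by $1+1/n_i(t)$. Both quantities start at $1$ or more, and they end at no more than $(T+2)^d$ and $T+2$, respectively. Since $y\le2\ln(1+y)$ on $[0,1]$,
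\[
\sum_{t:\,a(t)=i}w_i(t)^2\le2v^2d\ln(T+2)+2\rho^2u^2\ln(T+2)=2\bar w^2\ln(T+2).
\]
Sum over $i$ and apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
If $L>\sqrt T$, then $\mathcal R(T)\le(2+\rho R^2)T\lesssim(1+\rho)L\sqrt T$, and \eqref{eq:main} holds. So let $L\le\sqrt T$.

The probability that some $|Z_i(t)|$ exceeds $\gamma-\beta$ is at most $2KTe^{-(\gamma-\beta)^2/2}=\delta/4$. By Lemmas~\ref{lem:conf}--\ref{lem:width}, with probability at least $1-\delta$,
\[
\mathcal R(T)\le\gamma\Big(S+\sum_{t=1}^TW_t\Big)\le\gamma\Big(S+\frac2p\big(S+\bar wL\big)\Big)\lesssim\frac{\gamma\bar w}{p}\sqrt{KT\ln T}.
\]
By definition, $\gamma\lesssim\sqrt{L+\ln T}$ and $\bar w\lesssim(1+\rho)dL/\sqrt\epsilon$. Also
\[
p=\int_0^\infty\frac{e^{-(\beta+z)^2/2}}{\sqrt{2\pi}}\,dz\ge\int_0^\infty\frac{e^{-\beta^2-z^2}}{\sqrt{2\pi}}\,dz=\frac{e^{-c_0}}{\sqrt8}\,T^{-\epsilon/2}.
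\]
This proves \eqref{eq:main}. Finally, $K,T\ge2$ give $L+\ln T\le2L\ln T$ and $L\le3\ln(K/\delta)$, so \eqref{eq:main} implies \eqref{eq:original}.
\end{proof}

\begin{remark}\label{rem:init}
Our formula for $\hat\sigma_i^2(t)$ is the one used in the analysis of \citet{lin}. Their pseudocode initializes $D_i(1)$ with $x_i(0)$ where that formula has $b_i(1)$. Read literally, this adds $(r_i(0)^2-1)\|x_i(0)\|_{A_i(1)^{-1}}^2$ to $n_i(t)\hat\sigma_i^2(t)$ for every $t$. The extra term has absolute value at most $3+2\eta_i(0)^2\lesssim L\ln N$, by \eqref{eq:zeta} at $t=1$. The upper bound in \eqref{eq:var} absorbs it, so Theorem~\ref{thm} holds under either reading.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have proved the regret bound for MVTS-DN, in a stronger form, from one confidence bound, two pathwise inequalities, a coin-tossing estimate and the usual sum of widths. The exploration step uses the mean-variance criterion only through \eqref{eq:score} and \eqref{eq:conf}, so it applies to any criterion with scores and estimates of that form. It does require independent draws across arms. The disjoint model provides these, but TS with one shared parameter does not, and there the more general arguments reviewed in Section~\ref{sec:intro} are still needed.

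\end{document}
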